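\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\journal{}
\begin{document}

\begin{frontmatter}

\title{Exact Power Ordering of the Four Classical MANOVA Tests\\
under Equal Noncentrality Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the exact powers of the four classical tests in real and complex multivariate analysis of variance (MANOVA).
We assume that there are at least two sample roots and, in the real case, that the error degrees of freedom exceed the dimension.
When the noncentrality matrix has maximal rank and equal nonzero eigenvalues, we prove that Pillai's test is strictly more powerful than Wilks' test, Wilks' test than the Lawley--Hotelling test, and the Lawley--Hotelling test than Roy's test.
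This holds at every significance level and every signal strength.
For each level, the same ordering holds under all sufficiently weak alternatives, including those of rank one.
The proofs use a correlation inequality for the roots conditioned on their sum and a coupling built from the coefficients in Pieri's formula.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Four statistics are in common use in MANOVA: Pillai's trace $V$, Wilks' likelihood ratio criterion $W$, the Lawley--Hotelling trace $U$, and Roy's largest root $R$.
Each is a function of the eigenvalues of a Beta matrix, and its power depends on the eigenvalues of the noncentrality matrix $\Omega$.
A main reason for studying their noncentral distributions is to decide which test to use.
With this aim, Shimizu and Hashiguchi \cite{SH25} expressed the distribution of the complex Roy's statistic through products of zonal polynomials and evaluated it by Pieri's formula when $\Omega$ has rank one.
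Johnstone and Nadler \cite{JN17} gave approximations under the same type of alternative.

The usual advice on this choice comes from numerical work, notably the tables for two roots of Pillai and Jayachandran \cite{PJ67} and the simulations of Olson \cite{Olson74,Olson76}.
It states that the powers are ordered as
\begin{align}
\label{ordering}
\pi_V>\pi_W>\pi_U>\pi_R
\end{align}
when the noncentrality is diffuse, and that the order tends to be reversed when it is concentrated in one root.
Some parts of this advice have theoretical support.
Pillai's test is locally best invariant \cite{Schwartz67}.
Expansions for large error degrees of freedom, due to Rothenberg, order $V$, $W$, and $U$ according to the coefficient of variation of the noncentrality roots; see Anderson \cite[Section~8.6]{Anderson03}.
The classical finite-sample inequalities are of another kind, since they compare one test at two parameter values \cite{DAM64,EP74,PO80}.
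The same is true of the recent proof that all monotone invariant tests have monotone power \cite{Mono27}.
To our knowledge, \eqref{ordering} has not been proved for finite samples in general dimension.

We prove \eqref{ordering} under equal noncentrality roots, for every signal strength and every significance level.
Both real and complex data are covered, except for real data whose error degrees of freedom equal the dimension.
The result follows from extremal properties of three of the tests under these alternatives.
Pillai's test is the most powerful of the tests that are Schur-convex in the roots.
Wilks' test has the same property on a logarithmic scale.
Roy's test is the least powerful of the tests based on a continuous, nondecreasing, Schur-convex statistic with a continuous null distribution.

Section~\ref{sec:02} gives inequalities for the Pieri coefficients and deduces the Schur-concavity of certain sums of zonal polynomials.
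Section~\ref{sec:03} proves that the roots, conditioned on their sum, are positively associated in the majorization order.
Section~\ref{sec:04} applies these results to the powers of the tests.

\section{Majorization and the Pieri coefficients of zonal polynomials}
\label{sec:02}
For $x=(x_1,\dots,x_r)$ with $x_1\geq\cdots\geq x_r$, define the head and tail sums
\[
h_j(x)=x_1+\cdots+x_j,\qquad t_j(x)=x_j+\cdots+x_r,\qquad |x|=x_1+\cdots+x_r .
\]
We write $x\preceq y$ if $t_j(x)\leq t_j(y)$ for all $j$, and $x\sqsubseteq y$ if $h_j(x)\leq h_j(y)$ for all $j$.
These are the two weak majorization orders \cite{MOA11}.
If $|x|=|y|$, both $x\preceq y$ and $y\sqsubseteq x$ mean that $x$ majorizes $y$.
A symmetric function $F$ is Schur-concave if $F(x)\leq F(y)$ whenever $x$ majorizes $y$, and Schur-convex if $-F$ is Schur-concave.
For example, $\prod_i f(x_i)$ is Schur-concave if $f\geq0$ is log-concave, and Schur-convex if $f$ is log-convex.

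\begin{lemma}
\label{lem-order}
Let $I$ be an interval, and let $F$ be a symmetric function on $I^r$ that is nondecreasing in each variable.
If $F$ is Schur-concave, then $x\preceq y$ implies $F(x)\leq F(y)$.
The inequality is strict if $F$ is strictly increasing and $|x|<|y|$.
If $F$ is Schur-convex, then $x\sqsubseteq y$ implies $F(x)\leq F(y)$.
\begin{proof}
This is standard, and we recall the argument.
Let $x\preceq y$ and $|x|<|y|$.
Choose $c$ so that $z_i=\min(y_i,c)$ satisfies $|z|=|x|$.
Since $|x|/r\leq c<y_1$, we have $z\in I^r$.
Let $q$ be the number of $y_i$ that exceed $c$.
For $j>q$ we have $t_j(z)=t_j(y)\geq t_j(x)$.
Hence $h_q(x)\geq qc$, and so $h_j(x)\geq jc=h_j(z)$ for $j\leq q$.
Thus $x$ majorizes $z$, and $F(x)\leq F(z)\leq F(y)$.
The last inequality is strict if $F$ is strictly increasing.
The final assertion follows by changing the signs of $F$ and of the variables.
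\end{proof}
\end{lemma}

For probability measures, $\mu\preceq\nu$ means that there are $X\sim\mu$ and $Y\sim\nu$ with $X\preceq Y$ almost surely.
By Strassen's theorem \cite{Strassen65}, this is equivalent to $\int F\,d\mu\leq\int F\,d\nu$ for all bounded Borel functions $F$ that are nondecreasing for $\preceq$.
The relation is transitive and is preserved under weak limits.
The same statements apply to $\sqsubseteq$.

Let $\beta=1$ in the real case and $\beta=2$ in the complex case, and put $\gamma=\beta/2$.
Let $P^k_s$ be the set of partitions of $k$ with at most $s$ parts.
The zonal polynomials $C_\kappa$ in $s$ variables are normalized by $\sum_{\kappa\in P^k_s}C_\kappa(y)=|y|^k$.
They have nonnegative coefficients.
We put $C^*_\kappa=C_\kappa/C_\kappa(I_s)$ and
\[
(c)_\kappa=\prod_{(i,j)\in\kappa}\{c+j-1-\gamma(i-1)\}.
\]
For a partition $\kappa$, define
\begin{align}
\label{pieri-coef}
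x_i=\kappa_i+\gamma(s-i),\qquad
P^{\pm}_i(\kappa)=\prod_{l\neq i}\Bigl(1\pm\frac{\gamma}{x_i-x_l}\Bigr)\geq0 .
\end{align}
Pieri's formula and its dual \cite{Stanley89,Lassalle90} are
\begin{align}
\label{pieri}
|y|\,C^*_\kappa(y)=\sum_{i=1}^sP^+_i(\kappa)\,C^*_{\kappa+e_i}(y),\qquad
\sum_{i=1}^s\frac{\partial C^*_\kappa(y)}{\partial y_i}=\sum_{i=1}^sx_iP^-_i(\kappa)\,C^*_{\kappa-e_i}(y),
\end{align}
where $e_i$ is the $i$th unit vector.
The coefficient $P^+_i(\kappa)$ is positive exactly when $\kappa+e_i$ is a partition, and $x_iP^-_i(\kappa)$ is positive exactly when $\kappa-e_i$ is a partition.
Partial fractions give
\begin{align}
\label{partial-fraction}
\prod_{l=1}^s\Bigl(1\pm\frac{\gamma}{z-x_l}\Bigr)=1\pm\gamma\sum_{i=1}^s\frac{P^\pm_i(\kappa)}{z-x_i}.
\end{align}
Expanding \eqref{partial-fraction} at $z=\infty$, we obtain
\begin{align}
\label{sums}
\sum_iP^\pm_i(\kappa)=s,\qquad
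\sum_ix_iP^+_i(\kappa)=|\kappa|+\gamma s(s-1),\qquad
\sum_ix_iP^-_i(\kappa)=|\kappa| .
\end{align}

Fix $a>-1$, $b\geq0$, and a positive integer $M$, and put $K=M+\gamma s$.
For $\kappa_1\leq M$, define the rates
\begin{align}
\label{rates}
u_i(\kappa)=(x_i+a+1)P^+_i(\kappa),\qquad
d_i(\kappa)=x_i\Bigl(1+\frac{b}{K-x_i}\Bigr)P^-_i(\kappa),
\end{align}
and their tail sums $\bar u_j=\sum_{i\geq j}u_i$ and $\bar d_j=\sum_{i\geq j}d_i$, with $\bar u_{s+1}=\bar d_{s+1}=0$.

\begin{lemma}
\label{lem-rates}
If $\kappa\preceq\kappa'$ and $t_j(\kappa)=t_j(\kappa')$, then
$\bar u_j(\kappa)\leq\bar u_j(\kappa')$ and $\bar d_j(\kappa)\geq\bar d_j(\kappa')$.
\begin{proof}
Call the rows $i<j$ the upper block and the rows $i\geq j$ the lower block.
The upper blocks of $\kappa$ and $\kappa'$ are related by $\preceq$, and the lower block of $\kappa$ majorizes that of $\kappa'$.
The same holds for the shifted coordinates $x_i$.
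Let $\kappa''$ consist of the upper block of $\kappa'$ and the lower block of $\kappa$.
It is a partition, because $\kappa'_{j-1}\geq\kappa_{j-1}\geq\kappa_j$ if $j>1$.

We first pass from $\kappa$ to $\kappa''$.
For $i\geq j$, the rates $u_i$ and $d_i$ depend on the upper block only through the factors
\[
\prod_{l<j}\Bigl(1-\frac{\gamma}{x_l-x_i}\Bigr)
\quad\text{and}\quad
\prod_{l<j}\Bigl(1+\frac{\gamma}{x_l-x_i}\Bigr),
\]
respectively.
On $x_l\geq x_i+\gamma$, the first is nondecreasing and Schur-concave, and the second is nonincreasing and Schur-convex.
Lemma~\ref{lem-order} gives $\bar u_j(\kappa)\leq\bar u_j(\kappa'')$ and $\bar d_j(\kappa)\geq\bar d_j(\kappa'')$.

We next pass from $\kappa''$ to $\kappa'$, which have the same size and the same upper block.
Use \eqref{partial-fraction} at $z=K$, together with \eqref{sums} and $x\{1+b/(K-x)\}=x-b+bK/(K-x)$.
This gives
\[
\bar u_j=c_+-\sum_{i<j}u_i,\qquad
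\bar d_j=c_--\frac{bK}{\gamma}\prod_{l=1}^s\Bigl(1-\frac{\gamma}{K-x_l}\Bigr)-\sum_{i<j}d_i,
\]
where $c_+$ and $c_-$ depend on the partition only through its size.
For $i<j$, the rate $u_i$ is a nonnegative multiple of $\prod_{l\geq j}\{1+\gamma/(x_i-x_l)\}$, which is Schur-convex in the lower block.
Each term subtracted in $\bar d_j$ is a nonnegative multiple of $\prod_{l\geq j}\{1-\gamma/(z-x_l)\}$, with $z=K$ or $z=x_i$.
This product is Schur-concave on $x_l\leq z-\gamma$.
Hence $\bar u_j(\kappa'')\leq\bar u_j(\kappa')$ and $\bar d_j(\kappa'')\geq\bar d_j(\kappa')$.
\end{proof}
\end{lemma}

For $\beta=2$ and $b=0$, the inequality for $\bar d_j$ expresses the monotonicity of the Young graph found by Bufetov and Gorin \cite{BG15}.
For $\beta=2$, the next lemma is a result of O'Donnell and Wright \cite{OW16}.

\begin{lemma}
\label{lem-schur}
If $\varphi$ is a function on $P^k_s$ that is nondecreasing for $\preceq$, then $\sum_{\kappa\in P^k_s}\varphi(\kappa)C_\kappa(y)$ is Schur-concave on $[0,\infty)^s$.
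\begin{proof}
Take $b=0$, so that $d_i$ does not depend on $M$.
Consider the chain that moves from $\lambda$ to $\lambda-e_i$ with probability $d_i(\lambda)/|\lambda|$.
Let $Q(\lambda,\kappa)$ be the probability that it passes through $\kappa\in P^k_s$.
By \eqref{pieri} and Taylor's formula, $\binom{|\lambda|}{k}Q(\lambda,\kappa)$ is the generalized binomial coefficient $\binom{\lambda}{\kappa}$, defined by $C^*_\lambda(1+y)=\sum_\kappa\binom{\lambda}{\kappa}C^*_\kappa(y)$.
By Okounkov and Olshanski \cite{OO97}, $\binom{\lambda}{\kappa}$ is a polynomial in $\lambda$ whose homogeneous part of highest degree is $C_\kappa(\lambda)/k!$.
Therefore
\begin{align}
\label{limit-Q}
Q(Ny,\kappa)\longrightarrow C_\kappa(y)/|y|^k
\end{align}
for rational $y\neq0$, as $N\to\infty$ through integers for which $Ny$ is a partition.

Let $\lambda\preceq\lambda'$ have the same size.
Draw one uniform point in $[0,|\lambda|)$.
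In each partition, remove a box from the row $i$ whose interval $[\bar d_{i+1},\bar d_i)$ contains this point.
Then $t_j$ decreases by one exactly when the point is less than $\bar d_j$.
By Lemma~\ref{lem-rates}, the order is preserved.
Iterating, we obtain $\sum_\kappa\varphi(\kappa)Q(\lambda,\kappa)\leq\sum_\kappa\varphi(\kappa)Q(\lambda',\kappa)$.
Now \eqref{limit-Q} proves the assertion for rational vectors, and continuity completes the proof.
\end{proof}
\end{lemma}

\section{Distribution of the roots conditioned on their sum}
\label{sec:03}
Under the null hypothesis, the roots of a Beta matrix are positively dependent in the coordinatewise order \cite{DH78}.
To compare two tests, we need positive dependence on a level set of one test statistic, where the coordinatewise order gives no information.
We establish it for the majorization order.

Let $g$ be a continuous function that vanishes on $(-\infty,0]$ and is positive and smooth on $(0,\infty)$.
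We assume that
\begin{align}
\label{g-condition}
\psi=(\log g)'\ \text{is nonincreasing and convex on }(0,\infty).
\end{align}
Let $I$ be a bounded open interval with right endpoint $v$.
Let $w$ be positive, continuous, and integrable on $I$, and zero elsewhere.
For $\sigma/r\in I$, let $\mu_\sigma$ be the probability measure on the hyperplane $\{x\in\mathbb{R}^r:|x|=\sigma\}$ with density proportional to
\begin{align}
\label{gas}
\prod_{i=1}^rw(x_i)\prod_{i<j}g(x_i-x_j).
\end{align}
It is carried by the set where $x_1>\cdots>x_r$ and all $x_i\in I$.
For $z\in I$, put $w_z(x)=w(x)g(x-z)$.

\begin{theorem}
\label{thm-association}
Assume \eqref{g-condition}. If $w$ is log-concave, the following statements hold.
\begin{enumerate}
\item[(a)] $\Cov_{\mu_\sigma}(F,G)\geq0$ for all bounded Borel Schur-concave functions $F$ and $G$.
\item[(b)] $\mu_\sigma\preceq\mu_{\sigma'}$ for $\sigma<\sigma'$.
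\item[(c)] $\mu_\sigma\sqsubseteq\mu_{\sigma'}$ for $\sigma<\sigma'$.
\end{enumerate}
Statements (a) and (b) remain true if, in place of the log-concavity of $w$, we assume that the functions $w_z$, $z\in I$, are log-concave and uniformly bounded.
\begin{proof}
We use induction on $r$, simultaneously for all $w$ and $I$.
The case $r=1$ is trivial.
Let $r\geq2$.
We prove (a) and (b) under the weaker assumption.
This suffices, because for log-concave $w$ the reflection $x\mapsto(-x_r,\dots,-x_1)$ preserves the assumptions and turns (b) into (c).

Given $x_r=z$, the vector $\bar x=(x_1,\dots,x_{r-1})$ has a density of the form \eqref{gas}, with the log-concave weight $w_z$ on $(z,v)$.
Let $\nu_{z,\tau}$ be its law on the hyperplane $|\bar x|=\tau$, and let $Z(z,\tau)$ be the normalizing integral.
This integral is positive for $(r-1)z<\tau<(r-1)v$ and zero otherwise.
The induction hypothesis applies to $\nu_{z,\tau}$.

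\emph{Step 1: raising the smallest coordinate.}
Let $z<z'$, and put $\rho(x)=g(x-z')/g(x-z)$ on $(z,v)$.
This function is bounded and vanishes for $x\leq z'$.
For $x>z'$, its logarithmic derivative $\psi(x-z')-\psi(x-z)$ is nonnegative and nonincreasing by \eqref{g-condition}.
Hence $J(\bar x)=\prod_{i<r}\rho(x_i)$ is nondecreasing and Schur-concave.
The density of $\nu_{z',\tau}$ with respect to $\nu_{z,\tau}$ is proportional to $J$.
Statement (a) in dimension $r-1$ therefore gives
\begin{align}
\label{wall}
\nu_{z,\tau}\preceq\nu_{z',\tau},\qquad\text{equivalently}\qquad\nu_{z',\tau}\sqsubseteq\nu_{z,\tau},
\end{align}
whenever both measures are defined.
Statement (b) in dimension $r-1$ and Lemma~\ref{lem-order} show that
\begin{align}
\label{ratio}
\frac{Z(z',\tau)}{Z(z,\tau)}=\int J\,d\nu_{z,\tau}\quad\text{is nondecreasing in }\tau .
\end{align}

\emph{Step 2: monotonicity of conditional expectations.}
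Let $F$ be bounded and nondecreasing for $\preceq$, and put
\[
\Phi_F(z,\sigma)=\int F(\bar x,z)\,\nu_{z,\sigma-z}(d\bar x)
\]
on the open convex set $\mathcal{D}=\{(z,\sigma):z\in I,\ rz<\sigma<z+(r-1)v\}$.
For fixed $z$, the function $\Phi_F$ is nondecreasing in $\sigma$ by (b) in dimension $r-1$.
Now fix $\sigma$ and let $z<z'$.
From \eqref{wall} and (c) in dimension $r-1$, we have
\[
\nu_{z',\sigma-z'}\sqsubseteq\nu_{z,\sigma-z'}\sqsubseteq\nu_{z,\sigma-z}.
\]
Couple the two outer measures so that $\bar x'\sqsubseteq\bar x$.
The vectors $(\bar x,z)$ and $(\bar x',z')$ both have sum $\sigma$, so the first majorizes the second.
Thus $\Phi_F(z,\sigma)\leq\Phi_F(z',\sigma)$.
This inequality uses only the Schur-concavity of $F$.

Two coordinatewise ordered points of $\mathcal{D}$ can be joined within $\mathcal{D}$ by finitely many increasing steps parallel to the axes.
Hence $\Phi_F(z,\sigma)\leq\Phi_F(z',\sigma')$ whenever both points lie in $\mathcal{D}$, $z\leq z'$, and $\sigma\leq\sigma'$.

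\emph{Step 3: proof of (a).}
Under $\mu_\sigma$, we have
\[
\Cov(F,G)=\E\bigl[\Cov(F,G\mid x_r)\bigr]+\Cov\bigl(\Phi_F(x_r,\sigma),\Phi_G(x_r,\sigma)\bigr).
\]
The first term is nonnegative by induction.
By Step 2, the second is the covariance of two nondecreasing functions of one real random variable, so it is also nonnegative.

\emph{Step 4: proof of (b).}
The density of $x_r$ under $\mu_\sigma$ is proportional to $w(z)Z(z,\sigma-z)$.
For $z<z'$ and $\sigma<\sigma'$, put
\[
\tau_0=\sigma-z',\qquad\tau_1=\sigma-z,\qquad\tau_2=\sigma'-z',\qquad\tau_3=\sigma'-z .
\]
We claim that
\begin{align}
\label{tp2}
Z(z',\tau_0)Z(z,\tau_3)\leq Z(z,\tau_1)Z(z',\tau_2).
\end{align}
We may assume that the left side is positive, so that $Z(z,\cdot)>0$ on $[\tau_0,\tau_3]$.
The integrand that defines $Z(z,\cdot)$ is log-concave, and hence so is $Z(z,\cdot)$ by Pr\'ekopa's theorem \cite{Prekopa73}.
Since $\tau_1,\tau_2\in[\tau_0,\tau_3]$ and $\tau_1+\tau_2=\tau_0+\tau_3$, it follows that
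\[
Z(z,\tau_0)Z(z,\tau_3)\leq Z(z,\tau_1)Z(z,\tau_2).
\]
By \eqref{ratio}, we also have $Z(z',\tau_0)/Z(z,\tau_0)\leq Z(z',\tau_2)/Z(z,\tau_2)$.
The product of these two inequalities is \eqref{tp2}.

Inequality \eqref{tp2} says that the law of $x_r$ increases with $\sigma$ in the likelihood ratio order.
We can thus couple the smallest coordinates under $\mu_\sigma$ and $\mu_{\sigma'}$ so that $x_r\leq x'_r$.
By Step 2,
\[
\int F\,d\mu_\sigma=\E\,\Phi_F(x_r,\sigma)\leq\E\,\Phi_F(x'_r,\sigma')=\int F\,d\mu_{\sigma'},
\]
which proves (b).
\end{proof}
\end{theorem}

\begin{remark}
Statements (b) and (c) are analogues, for repelling particles, of Efron's theorem \cite{Efron65} on independent log-concave variables conditioned on their sum.
Step 4 adapts the two-variable argument behind that theorem; see also Saumard and Wellner \cite{SW18}.
\end{remark}

\section{Exact comparison of the test powers}
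\label{sec:04}
\subsection{The likelihood ratio}
Let $A_1$ and $A_2$ be independent real or complex $m\times m$ Wishart matrices with a common positive definite covariance matrix.
The hypothesis matrix $A_1$ has $n$ degrees of freedom and noncentrality matrix $\Omega$.
The error matrix $A_2$ is central with $p$ degrees of freedom.
Put $s=\min\{m,n\}$ and $n_{\max}=\max\{m,n\}$.
Throughout this section, we assume that
\begin{align}
\label{assumption}
s\geq2,\qquad p\geq m\ \text{ in the complex case},\qquad p\geq m+1\ \text{ in the real case}.
\end{align}
Let $1>\ell_1>\cdots>\ell_s>0$ be the nonzero eigenvalues of $A_1(A_1+A_2)^{-1}$.
The rank of $\Omega$ is at most $s$, and we denote its $s$ largest eigenvalues by $\theta=(\theta_1,\dots,\theta_s)$.

The null density of $\ell$ is proportional to
\begin{align}
\label{null}
\prod_{i=1}^s\ell_i^a(1-\ell_i)^b\prod_{i<j}(\ell_i-\ell_j)^\beta,
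\end{align}
where $a=\gamma(|m-n|+1)-1\geq-1/2$ and $b=\gamma(p-m+1)-1\geq0$.
We write $\Pr_0$ and $\E_0$ for the null probability and expectation.
The ratio of the noncentral density to the null density is the entire function
\begin{align}
\label{LR}
L_\theta(\ell)=e^{-\gamma|\theta|}\sum_{k=0}^\infty\sum_{\kappa\in P^k_s}
\frac{(c_1)_\kappa}{(c_0)_\kappa}\frac{C^*_\kappa(\gamma\theta)\,C_\kappa(\ell)}{k!},
\qquad c_1=\gamma(n+p),\quad c_0=\gamma n_{\max}.
\end{align}
See James \cite{James64}, Muirhead \cite[Section~10.4]{Muirhead82}, and, for the complex singular case, Shimizu and Hashiguchi \cite[Proposition~2]{SH25}.
When $n<m$, we have used $C_\kappa(I_m)/C_\kappa(I_n)=(\gamma m)_\kappa/(\gamma n)_\kappa$.

The four tests reject for large values of
\[
V=\sum_{i=1}^s\ell_i,\qquad W=-\sum_{i=1}^s\log(1-\ell_i),\qquad
U=\sum_{i=1}^s\frac{\ell_i}{1-\ell_i},\qquad R=\ell_1 .
\]
Fix $\alpha\in(0,1)$.
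For a statistic $T$ with a continuous null distribution, choose $c_T$ so that $\Pr_0(T>c_T)=\alpha$.
Let $\phi_T$ be the indicator of $\{T>c_T\}$.
The power of this test is $\pi_T(\theta)=\E_0[L_\theta\phi_T]$.

\begin{proposition}
\label{prop-LR}
There is an open set $\mathcal{G}$ of alternatives, independent of $\alpha$ and containing $(t,\dots,t)$ for every $t>0$, such that $L_\theta$ is strictly increasing and Schur-concave on $[0,1]^s$ for all $\theta\in\mathcal{G}$.
\begin{proof}
For $\theta\neq0$, the series \eqref{LR} has nonnegative coefficients in $\ell$, and its linear term is a positive multiple of $V$.
Hence $L_\theta$ is strictly increasing.
By symmetry,
\[
q(\theta,\ell)=\frac{1}{\ell_1-\ell_2}\Bigl(\frac{\partial L_\theta}{\partial\ell_1}-\frac{\partial L_\theta}{\partial\ell_2}\Bigr)
\]
is entire, where $\ell$ now ranges over unordered vectors.
Let $\mathcal{G}$ be the set of $\theta$ such that $q(\theta,\ell)<0$ for all $\ell\in[0,1]^s$.
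It is open by compactness.
By the Schur--Ostrowski criterion \cite[Theorem~3.A.4]{MOA11}, $L_\theta$ is Schur-concave for $\theta\in\mathcal{G}$.

Let $\theta=(t,\dots,t)$, so that $C^*_\kappa(\gamma\theta)=(\gamma t)^k$.
The order $\preceq$ on $P^k_s$ is generated by moving one box to a lower row.
Such a move strictly decreases the content $c=j-1-\gamma(i-1)$ of the box.
Since $c_1>c_0\geq\gamma s$, the ratio $(c_1+c)/(c_0+c)$ is positive and strictly decreasing over the possible contents.
Thus $\varphi(\kappa)=(c_1)_\kappa/(c_0)_\kappa$ is strictly increasing for $\preceq$.
By Lemma~\ref{lem-schur}, every homogeneous component of $L_\theta$ makes a nonpositive contribution to $q$.

The component of degree two is a positive multiple of
\[
\varphi((2))\,V^2+\{\varphi((1,1))-\varphi((2))\}\,C_{(1,1)}(\ell).
\]
Since $C_{(1,1)}(\ell)$ is a positive multiple of $\sum_{i<j}\ell_i\ell_j$, this component contributes a negative constant to $q$.
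Therefore $\theta\in\mathcal{G}$.
\end{proof}
\end{proposition}

\subsection{Optimality of Pillai's and Wilks' tests}
Put $y_i=-\log(1-\ell_i)$, so that $W=|y|$.
By a test of size $\alpha$, we mean a Borel function $\phi$ of the roots with $0\leq\phi\leq1$ and $\E_0\phi=\alpha$.

\begin{theorem}
\label{thm-best}
Assume \eqref{assumption}.
Let $L$ be a bounded, continuous, strictly increasing symmetric function of the roots, and let $\phi$ be a test of size $\alpha$.
\begin{enumerate}
\item[(a)] If $L$ is Schur-concave in $\ell$ and $\phi$ is Schur-convex in $\ell$, then $\E_0[L\phi]\leq\E_0[L\phi_V]$.
\item[(b)] If $L$ is Schur-concave in $y$ and $\phi$ is Schur-convex in $y$, then $\E_0[L\phi]\leq\E_0[L\phi_W]$.
\end{enumerate}
In each case, equality holds only if the two tests agree almost surely.
\begin{proof}
(a) The null distribution of $\ell$ given $V=\sigma$ is $\mu_\sigma$, with $I=(0,1)$, $w(x)=x^a(1-x)^b$, and $g(x)=x^\beta$.
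Condition \eqref{g-condition} holds.
Since $a+\beta>0$ and $b\geq0$, the functions $w_z$ are uniformly bounded, and
\[
(\log w_z)''(x)=-\frac{a}{x^2}-\frac{b}{(1-x)^2}-\frac{\beta}{(x-z)^2}\leq0\qquad(0<z<x<1).
\]
Thus parts (a) and (b) of Theorem~\ref{thm-association} apply.

Put $\bar L(\sigma)=\int L\,d\mu_\sigma$ and $\bar\phi(\sigma)=\int\phi\,d\mu_\sigma$.
Theorem~\ref{thm-association}(a), applied to $L$ and $-\phi$, gives $\E_0[L\phi\mid V]\leq\bar L(V)\bar\phi(V)$.
By Theorem~\ref{thm-association}(b) and Lemma~\ref{lem-order}, $\bar L$ is strictly increasing.
Since the two tests have the same size,
\[
\E_0[L(\phi_V-\phi)]\geq\E_0\bigl[\{\bar L(V)-\bar L(c_V)\}\{\phi_V-\bar\phi(V)\}\bigr].
\]
The integrand on the right is nonnegative.
If its expectation is zero, then $\bar\phi(V)=\phi_V$ almost surely.
Because $0\leq\phi\leq1$, this forces $\phi=\phi_V$ almost surely.

(b) By \eqref{null}, the null density of $y$ is a function of $|y|$ multiplied by
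\[
\prod_{i=1}^s(1-e^{-y_i})^a\prod_{i<j}\sinh^\beta\Bigl(\frac{y_i-y_j}{2}\Bigr).
\]
Hence the law of $y$ given $W=\sigma$ is $\mu_\sigma$, with $w(x)=(1-e^{-x})^a$ and $g(x)=\sinh^\beta(x/2)$.
We may take $I=(0,v)$ for any $v$ larger than the values of $\sigma$ being compared.
The function $\psi(x)=\gamma\coth(x/2)$ satisfies \eqref{g-condition}.
The functions $w_z$ are uniformly bounded on $I$, and
\[
(\log w_z)''(x)=-\frac{a}{4\sinh^2(x/2)}-\frac{\beta}{4\sinh^2\{(x-z)/2\}}\leq0\qquad(0<z<x<v).
\]
The argument for (a) now applies with $W$ in place of $V$.
\end{proof}
\end{theorem}

A symmetric convex acceptance region defines a Schur-convex test.
Proposition~\ref{prop-LR} and Theorem~\ref{thm-best}(a) therefore give the following result.

\begin{corollary}
\label{cor-pillai}
Assume \eqref{assumption}.
Among the Schur-convex tests of size $\alpha$, Pillai's test is uniformly most powerful against $\theta\in\mathcal{G}$.
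This class contains every test of size $\alpha$ whose acceptance region is a symmetric convex set in the roots.
\end{corollary}

\subsection{The lower bound given by Roy's test}
Theorem~\ref{thm-association} cannot be applied to $U$, because the null weight is not log-concave on the scale $\ell/(1-\ell)$.
We instead compare the two regions on which a given test and Roy's test disagree.
We use Holley's method of coupling two reversible chains \cite{Holley74}, with the rates \eqref{rates}.
The stationary measures are discrete $\beta$-ensembles in the sense of Borodin, Gorin, and Guionnet \cite{BGG17}.

\begin{theorem}
\label{thm-roy}
Assume \eqref{assumption}.
Let $T$ be a continuous, nondecreasing, Schur-convex function on $[0,1)^s$ with a continuous null distribution.
Let $L$ be a continuous, strictly increasing, Schur-concave function on $[0,1]^s$.
Then $\E_0[L\phi_R]\leq\E_0[L\phi_T]$, with equality only if $\phi_T=\phi_R$ almost surely.
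\begin{proof}
Define the following sets of ordered vectors in $[0,1)^s$:
\[
\mathcal{S}=\{\ell:\ell_1>c_R,\ T(\ell)\leq c_T\},\qquad
\mathcal{S}'=\{\ell:\ell_1\leq c_R,\ T(\ell)>c_T\}.
\]
They have the same null probability $\delta$, and we may assume that $\delta>0$.
We first note that
\begin{align}
\label{automatic}
\ell\in\mathcal{S},\quad\ell'\in\mathcal{S}',\quad t_j(\ell)\leq t_j(\ell')\ \text{ for all }j\geq2
\quad\Longrightarrow\quad|\ell|<|\ell'| .
\end{align}
Indeed, $|\ell|\geq|\ell'|$ would give $\ell'\sqsubseteq\ell$.
Lemma~\ref{lem-order} would then give $T(\ell')\leq T(\ell)$, a contradiction.

\emph{Step 1: two reversible chains.}
Let $\mathcal{S}_M$ and $\mathcal{S}'_M$ be the sets of partitions $\kappa$ for which $\kappa/M$ lies in $\mathcal{S}$ and $\mathcal{S}'$, respectively.
Both $\mathcal{S}$ and $\mathcal{S}'$ have positive volume and boundaries of volume zero.
Hence $\mathcal{S}_M$ and $\mathcal{S}'_M$ are nonempty for large $M$.
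On each of these sets, consider the continuous-time chain that adds a box to row $i$ at rate $u_i$ and removes one at rate $d_i$.
Moves that would leave the set are suppressed.

With $x_i$ as in \eqref{pieri-coef}, put
\[
\varpi_M(\kappa)=\prod_{i=1}^s\omega(x_i)\prod_{i<j}D(x_i-x_j),
\]
where
\[
\omega(x)=\frac{\Gamma(x+a+1)\,\Gamma(K-x+b)}{\Gamma(x+1)\,\Gamma(K-x)},\qquad
D(x)=\frac{x\,\Gamma(x+\gamma)}{\Gamma(x+1-\gamma)}.
\]
These functions satisfy
\[
\frac{\omega(x+1)}{\omega(x)}=\frac{x+a+1}{(x+1)\{1+b/(K-x-1)\}},\qquad
\frac{D(x+1)}{D(x)}=\frac{1+\gamma/x}{1-\gamma/(x+1)}.
\]
It follows that $\varpi_M(\kappa)u_i(\kappa)=\varpi_M(\kappa+e_i)d_i(\kappa+e_i)$.
Thus both chains are reversible with respect to $\varpi_M$.

Put $N=\lfloor Mc_R\rfloor$.
Because $T$ is nondecreasing, every state of $\mathcal{S}_M$ can reach $(N+1,0,\dots,0)$ within $\mathcal{S}_M$ by removing boxes.
Likewise, every state of $\mathcal{S}'_M$ can reach $(N,\dots,N)$ within $\mathcal{S}'_M$ by adding boxes.
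Hence both chains are irreducible.

\emph{Step 2: an ordered coupling.}
Start the chains at these two states.
By \eqref{automatic}, they satisfy $\kappa\preceq\kappa'$.
Drive the additions in both chains by one Poisson process of unit intensity on $[0,\infty)^2$, whose coordinates are a time and a mark.
At each point, each chain attempts to add a box to the row $i$ whose current interval $[\bar u_{i+1},\bar u_i)$ contains the mark, if there is such a row.
Drive the removals in the same way by an independent Poisson process, using the intervals $[\bar d_{i+1},\bar d_i)$.

Suppose that $\kappa\preceq\kappa'$ before a jump, and let $j\geq2$.
The inequality $t_j(\kappa)\leq t_j(\kappa')$ can be violated by the jump only if it was an equality.
In that case, Lemma~\ref{lem-rates} applies.
If $\kappa$ gains a box in a row $i\geq j$, the mark is less than $\bar u_j(\kappa)\leq\bar u_j(\kappa')$.
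Hence $\kappa'$ attempts to add a box to one of the rows $j,\dots,s$.
This attempt succeeds, because it leaves $\kappa'_1$ unchanged and does not decrease $T$.

Similarly, if $\kappa'$ loses a box in a row $i\geq j$, the mark is less than $\bar d_j(\kappa')\leq\bar d_j(\kappa)$.
Hence $\kappa$ attempts to remove a box from one of the rows $j,\dots,s$.
This attempt succeeds, because it leaves $\kappa_1$ unchanged and does not increase $T$.
Thus the inequalities for $j\geq2$ are preserved, and \eqref{automatic} supplies the inequality for $j=1$.

Letting time tend to infinity, we conclude that the normalized restrictions of $\varpi_M$ to $\mathcal{S}_M$ and $\mathcal{S}'_M$ are ordered by $\preceq$.

\emph{Step 3: passage to the limit.}
For $\ell\in(0,1)^s$, put
\[
f_M(\ell)=M^{-s(a+b)-\gamma s(s-1)}\,\varpi_M(\lfloor M\ell\rfloor)
\]
if $\lfloor M\ell\rfloor$ is a partition, and $f_M(\ell)=0$ otherwise.
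We use $\Gamma(x+c)/\Gamma(x)\sim x^c$ as $x\to\infty$.
The functions $f_M$ converge almost everywhere to \eqref{null} on the ordered region and to zero outside it.
They are bounded by a constant multiple of the integrable function $\prod_i\ell_i^{\min(a,0)}$.
Dominated convergence and Step 2 give
\[
\Pr\nolimits_0(\,\cdot\mid\mathcal{S})\preceq\Pr\nolimits_0(\,\cdot\mid\mathcal{S}').
\]
Let $\ell\preceq\ell'$ be a coupling of these two laws.
By \eqref{automatic}, $|\ell|<|\ell'|$ almost surely, so $L(\ell)<L(\ell')$ by Lemma~\ref{lem-order}.
Therefore $\E_0[L(\phi_T-\phi_R)]=\delta\,\E[L(\ell')-L(\ell)]>0$.
\end{proof}
\end{theorem}

\subsection{Ordering of the four tests}
Let $r_T$ be the essential supremum of $\ell_1$ on the acceptance region $\{T\leq c_T\}$.

\begin{lemma}
\label{lem-distinct}
We have $r_R<r_U<r_W<r_V$.
In particular, no two of the four tests agree almost surely.
\begin{proof}
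Each of $V$, $W$, and $U$ has the form $T=\sum_ig_T(\ell_i)$, with $g_T$ increasing and $g_T(0)=0$.
Thus $r_T=\sup\{x<1:g_T(x)\leq c_T\}$, and $r_W,r_U<1$.

Let $(T,T')$ be $(V,W)$ or $(W,U)$.
Then $g_{T'}=\chi\circ g_T$, where $\chi$ is increasing and strictly convex with $\chi(0)=0$.
Suppose that $r_T\leq r_{T'}$.
Then $c_T=g_T(r_T)$ and $\chi(c_T)\leq c_{T'}$.
At every point with positive roots and $T\leq c_T$, strict superadditivity gives $T'<\chi(T)\leq c_{T'}$.
The acceptance region of $T'$ therefore contains that of $T$ and an open set outside it.
This contradicts the equality of the sizes.

Finally, $\{\ell_1\leq r_U\}$ contains $\{U\leq c_U\}$ and an open set outside it.
Hence $r_R=c_R<r_U$.
\end{proof}
\end{lemma}

\begin{theorem}
\label{thm-main}
Assume \eqref{assumption}, and let the four tests have the same size $\alpha\in(0,1)$.
Then
\[
\pi_V(\theta)>\pi_W(\theta)>\pi_U(\theta)>\pi_R(\theta)
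\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $\theta_1=\cdots=\theta_s>0$, or more generally $\theta$ lies in the open set $\mathcal{G}$ of Proposition~\ref{prop-LR}.
\item[(b)] $0<\mathrm{tr}\,\Omega<\varepsilon$, where $\varepsilon>0$ depends only on $m$, $n$, $p$, $\beta$, and $\alpha$.
\end{enumerate}
\begin{proof}
Let $L$ be continuous, strictly increasing, and Schur-concave on $[0,1]^s$.
An increasing concave function, applied to every coordinate, preserves $\preceq$ \cite[Theorem~5.A.2]{MOA11}.
Since $\ell_i=1-e^{-y_i}$, Lemma~\ref{lem-order} shows that $L$ is also Schur-concave in $y$.

The statistic $W$ is Schur-convex in $\ell$.
The statistic $U=\sum_i(e^{y_i}-1)$ is Schur-convex in both $y$ and $\ell$.
Apply Theorem~\ref{thm-best}(a) to $\phi_W$, Theorem~\ref{thm-best}(b) to $\phi_U$, and Theorem~\ref{thm-roy} to $T=U$.
With Lemma~\ref{lem-distinct}, we obtain
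\begin{align}
\label{chain}
\E_0[L\phi_V]>\E_0[L\phi_W]>\E_0[L\phi_U]>\E_0[L\phi_R].
\end{align}
Taking $L=L_\theta$ proves (a).

For (b), the series \eqref{LR} gives
\[
e^{\gamma|\theta|}L_\theta(\ell)=1+\frac{\gamma c_1}{sc_0}\,|\theta|\,V+O(|\theta|^2)
\]
as $|\theta|\to0$, uniformly in $\ell\in[0,1]^s$ and in the direction of $\theta$.
The constant term cancels in each difference of powers.
Hence (b) follows from \eqref{chain} with $L=V$.
\end{proof}
\end{theorem}

Part (b) includes alternatives of rank one, for which Roy's test is often recommended.
The recommendation is justified for strong signals, as the next proposition shows.
Its proof is a routine Laplace argument, and we include it only to complete the comparison.

\begin{proposition}
\label{prop-reverse}
Assume \eqref{assumption}, fix $\alpha\in(0,1)$, and let $\theta=(t,0,\dots,0)$.
For all sufficiently large $t$, we have $\pi_R(\theta)>\pi_U(\theta)>\pi_W(\theta)>\pi_V(\theta)$.
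\begin{proof}
Only partitions with one part contribute to \eqref{LR}.
Let $\zeta$ be uniform on the real or complex unit sphere in $s$ coordinates, independent of $\ell$, and put $\xi=\sum_i\ell_i|\zeta_i|^2$.
Since $C^*_{(k)}(\ell)=\E[\xi^k\mid\ell]$, we have
\[
1-\pi_T(\theta)=e^{-\gamma t}\,\E_0\bigl[{}_1F_1(c_1;c_0;\gamma t\xi)(1-\phi_T)\bigr].
\]
The scalar hypergeometric function satisfies $\log{}_1F_1(c_1;c_0;z)=z+O(\log(2+z))$ for $z\geq0$.
The essential supremum of $\xi$ on the acceptance region is $r_T$.
Hence $t^{-1}\log\{1-\pi_T(\theta)\}\to-\gamma(1-r_T)$, and Lemma~\ref{lem-distinct} gives the result.
\end{proof}
\end{proposition}

\begin{remark}
Theorem~\ref{thm-best}(b) also applies when $A_1$ is central and its covariance matrix is $1+\tau$ times that of $A_2$, with $\tau>0$.
The likelihood ratio of the roots is then proportional to $\prod_i(1+\tau e^{-y_i})^{-c_1}$, which is strictly increasing and Schur-concave in $y$.
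Under \eqref{assumption}, Wilks' test is therefore strictly more powerful than both the Lawley--Hotelling test and Roy's test against these alternatives.
\end{remark}

\section*{Conclusion}
Under \eqref{assumption}, we proved that the powers of the Pillai, Wilks, Lawley--Hotelling, and Roy tests strictly decrease in this order when all $s$ noncentrality roots are equal and positive.
The ordering holds at all significance levels on an open set containing these alternatives.
At each fixed level, it also holds for every sufficiently weak alternative and is reversed for sufficiently strong alternatives of rank one.

We have not obtained an explicit bound on the spread of the noncentrality roots that guarantees the ordering.
Since the comparison needs only a strictly increasing Schur-concave likelihood ratio, such a bound would follow from estimates for the series \eqref{LR}.
The real case with $p=m$ is not covered by our results.

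\begin{thebibliography}{99}

\bibitem{Anderson03}
T. W. Anderson, An Introduction to Multivariate Statistical Analysis, 3rd ed., Wiley, 2003.

\bibitem{BGG17}
A. Borodin, V. Gorin, A. Guionnet, Gaussian asymptotics of discrete $\beta$-ensembles, Publ. Math. Inst. Hautes \'Etudes Sci. 125 (2017) 1--78.

\bibitem{BG15}
A. Bufetov, V. Gorin, Stochastic monotonicity in Young graph and Thoma theorem, Int. Math. Res. Not. (2015), arXiv:1411.3307.

\bibitem{DAM64}
S. Das Gupta, T. W. Anderson, G. S. Mudholkar, Monotonicity of the power functions of some tests of the multivariate linear hypothesis, Ann. Math. Statist. 35 (1964) 200--205.

\bibitem{DH78}
R. L. Dykstra, J. E. Hewett, Positive dependence of the roots of a Wishart matrix, Ann. Statist. 6 (1978) 235--238.

\bibitem{EP74}
M. L. Eaton, M. D. Perlman, A monotonicity property of the power functions of some invariant tests for MANOVA, Ann. Statist. 2 (1974) 1022--1028.

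\bibitem{Efron65}
B. Efron, Increasing properties of P\'olya frequency functions, Ann. Math. Statist. 36 (1965) 272--279.

\bibitem{Holley74}
R. Holley, Remarks on the FKG inequalities, Comm. Math. Phys. 36 (1974) 227--231.

\bibitem{James64}
A. T. James, Distributions of matrix variates and latent roots derived from normal samples, Ann. Math. Statist. 35 (1964) 475--501.

\bibitem{JN17}
I. M. Johnstone, B. Nadler, Roy's largest root test under rank-one alternatives, Biometrika 104 (2017) 181--193.

\bibitem{Lassalle90}
M. Lassalle, Une formule du bin\^ome g\'en\'eralis\'ee pour les polyn\^omes de Jack, C. R. Acad. Sci. Paris S\'er. I Math. 310 (1990) 253--256.

\bibitem{MOA11}
A. W. Marshall, I. Olkin, B. C. Arnold, Inequalities: Theory of Majorization and Its Applications, 2nd ed., Springer, 2011.

\bibitem{Muirhead82}
R. J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.

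\bibitem{OW16}
R. O'Donnell, J. Wright, Efficient quantum tomography, in: Proc. 48th ACM Symposium on Theory of Computing, 2016, pp. 899--912.

\bibitem{OO97}
A. Okounkov, G. Olshanski, Shifted Jack polynomials, binomial formula, and applications, Math. Res. Lett. 4 (1997) 69--78.

\bibitem{Olson74}
C. L. Olson, Comparative robustness of six tests in multivariate analysis of variance, J. Amer. Statist. Assoc. 69 (1974) 894--908.

\bibitem{Olson76}
C. L. Olson, On choosing a test statistic in multivariate analysis of variance, Psychol. Bull. 83 (1976) 579--586.

\bibitem{PO80}
M. D. Perlman, I. Olkin, Unbiasedness of invariant tests for MANOVA and other multivariate problems, Ann. Statist. 8 (1980) 1326--1341.

\bibitem{PJ67}
K. C. S. Pillai, K. Jayachandran, Power comparisons of tests of two multivariate hypotheses based on four criteria, Biometrika 54 (1967) 195--210.

\bibitem{Prekopa73}
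A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335--343.

\bibitem{SW18}
A. Saumard, J. A. Wellner, Efron's monotonicity property for measures on $\mathbb{R}^2$, J. Multivariate Anal. 166 (2018) 212--224.

\bibitem{Schwartz67}
R. Schwartz, Locally minimax tests, Ann. Math. Statist. 38 (1967) 340--359.

\bibitem{SH25}
K. Shimizu, H. Hashiguchi, Exact distribution of the noncentral complex Roy's largest root statistic via Pieri's formula, arXiv:2507.21508 (2025).

\bibitem{Stanley89}
R. P. Stanley, Some combinatorial properties of Jack symmetric functions, Adv. Math. 77 (1989) 76--115.

\bibitem{Mono27}
Stochastic monotonicity of noncentral Wishart eigenvalues, preprint, arXiv:2612.44485.

\bibitem{Strassen65}
V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965) 423--439.

\end{thebibliography}

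\end{document}
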